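# A QUADRATIC CASE OF FAN'S TWO-FUNCTION MINIMAX INEQUALITY WITH NO ONE-FUNCTION MODEL OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

We give two quadratic polynomials on a product of 15-dimensional balls for which Fan's two-function minimax inequality, taken over all closed convex subsets, cannot be obtained from minimax equalities for a single function. This remains so if each strategy of the new game may use arbitrary auxiliary variables and a bounded number of original strategies. It also remains so for every Hölder game on bounded finite-dimensional sets. For approximate reductions we determine the necessary size, up to a constant factor in the exponent.

## 1. INTRODUCTION AND PRELIMINARIES

Minimax inequalities for several functions go back to the following extension, due to Fan [6], of Sion's theorem [19].

**THEOREM 1.** *Let $f\le g$ be real functions on a product $X\times Y$ of nonempty compact convex sets. If each $f(\cdot,y)$ is quasiconcave, each $f(x,\cdot)$ lower semicontinuous, each $g(x,\cdot)$ quasiconvex and each $g(\cdot,y)$ upper semicontinuous, then $\inf_Y\sup_X f\le\sup_X\inf_Y g$.*

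Granas and Liu [9] introduced a third function, Park [13] passed to G-convex spaces, and Balaj [4] unified these results. Versions based on connectedness are in [12]. Behind this work lies the question of how much the additional functions really add. For example, Simons' two-function theorem [17], whose convexity assumptions are opposite to Fan's, can be reduced to one function (see Remark 1). Simons observed that Theorem 1 yields fixed point theorems, whereas Sion's theorem has elementary proofs [17, 18]. This leaves open whether each particular case of Theorem 1 is a one-function theorem for some other game. In this paper we show that it is not, for three wide classes of games.

We first make the question precise. Call $(f,g)$ a *Fan pair* if it satisfies the hypotheses of Theorem 1. The letters $S$ and $T$ will always denote nonempty closed convex subsets of $X$ and $Y$. The hypotheses pass to $S\times T$, so
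$$F(S,T):=\inf_{y\in T}\sup_{x\in S}f(x,y)\ \le\ \sup_{x\in S}\inf_{y\in T}g(x,y)=:G(S,T).\tag{1}$$

To reduce (1) to one function means to find $k:P\times Q\to\mathbb R$, and nonempty sets $P_S\subset P$ and $Q_T\subset Q$, such that for all $S,T$
$$F(S,T)\le\inf_{Q_T}\sup_{P_S}k=\sup_{P_S}\inf_{Q_T}k\le G(S,T).$$
Here $P_S$ depends only on $S$, and $Q_T$ only on $T$. The equality may come from any minimax theorem, whether linear, topological or G-convex. Our lower bounds hold under a weaker requirement. These data form an *$\varepsilon$-model* of $(f,g)$ if, for all $S,T$,
$$F(S,T)-\varepsilon\le\sup_{P_S}\inf_{Q_T}k,\qquad \inf_{Q_T}\sup_{P_S}k\le G(S,T)+\varepsilon.\tag{2}$$
A $0$-model is called *exact*.

The *size* of a model is $\max\{|P|,|Q|\}$. A model has *order* $r\ge1$ if each $p\in P$ is assigned a set $\operatorname{supp}p$ of at most $r$ points of $X$, with $P_S=\{p:\operatorname{supp}p\subset S\}$, and likewise for $Q$. Nothing else is assumed about $P$, $Q$ or $k$. Order one covers the insertion of a function between $f$ and $g$, changes of variables in $X$ and in $Y$, and arbitrary auxiliary variables. Order $r$ also covers mixtures of $r$ strategies.

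**REMARK 1.** A Fan pair with $f=g$ is its own exact model of order one. If it is Lipschitz on $d$-dimensional balls, rounding gives $\varepsilon$-models of size $O(\varepsilon^{-d})$.

Suppose instead, as in Simons' theorem, that $f\le g$, with $f$ convex and lower semicontinuous on $Y$ and $g$ concave on $X$. Put
$$k(x,y)=\sup\Big\{\sum t_if(x_i,y):x=\sum t_ix_i\text{ is a convex combination in }X\Big\}.$$
Then $f\le k\le g$, and $k$ is concave on $X$, and convex and lower semicontinuous on $Y$. By [5] it is an exact model of order one.

From now on $d=2m+1$, and $X=Y$ is the Euclidean unit ball of $\mathbb R^d$. For $x=(u,v,h)$ and $y=(u',v',h')$ in $\mathbb R^m\times\mathbb R^m\times\mathbb R$, put
$$\begin{aligned}f(x,y)&=h'-h+\langle u,v'\rangle-\langle u',v\rangle+\langle u',u-u'\rangle,\\ g(x,y)&=h'-h+\langle u,v'\rangle-\langle u',v\rangle+\langle u,u-u'\rangle.\end{aligned}\tag{3}$$
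Then $f$ is affine on $X$, $g$ is affine on $Y$, and $g-f=|u-u'|^2$. So (3) is a Fan pair, and hence also a case of the three-function theorem in [4].

We prove that for $d\ge15$ this pair has no exact model of finite order, and no exact model with Hölder payoff on bounded finite-dimensional sets. For $d\ge295$, mixed extensions of Hölder games on compact finite-dimensional sets are excluded too (Theorem 10). For $d\ge15$ and $\varepsilon\le cd^{-7}$, both the least order and the logarithm of the least size of an $\varepsilon$-model lie between $\varepsilon^{-cd}$ and $\varepsilon^{-2d}$ (Theorem 9). Here and below, $c$ and $C$ denote positive absolute constants, which may change from line to line.

The proof uses communication complexity. A *protocol* for two players with private inputs is a finite binary tree. Each inner node belongs to one player, who chooses the next node as a function of his own input. The label of the leaf reached is the output, and the height of the tree is the *cost*. Give $S$ to the first player and $T$ to the second. We denote by $D(\varepsilon)$ the least cost of a protocol whose output always lies in
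$$[F(S,T)-\varepsilon,\ G(S,T)+\varepsilon].$$

Communication was used by Yannakakis [20] to study reformulations with auxiliary variables in linear programming. Communication lower bounds for finding fixed points and Nash equilibria are proved in [3, 8, 16], where the maps or payoffs are private. In our problem the payoffs are fixed quadratics, only the convex constraints are private, and only a number is sought. We also use a symmetry argument of Raz and Wigderson [14], and the idea of Hirsch, Papadimitriou and Vavasis [10] of encoding paths by tubes in a vector field.

## 2. MAIN RESULTS

We begin with three facts from communication complexity. The first is the lower bound for set disjointness [11, 15].

**LEMMA 2.** *Two players receive sets $A,B\subset\{1,\dots,q\}$ with $|A\cap B|\le1$. A protocol with shared randomness that decides whether $A\cap B=\emptyset$, with error probability at most $1/3$ on each such input, has cost at least $cq$.*

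The next lemma is essentially in [1]. A *rectangle* is a product of a set of inputs of the first player and a set of inputs of the second.

**LEMMA 3.** *Consider at most $M$ red and at most $M$ blue rectangles, each red one disjoint from each blue one. There is a protocol of cost at most $C\log^2(2M)$ which, on every input, correctly announces either "in no red rectangle" or "in no blue rectangle".*

PROOF: Keep a list of blue rectangles, initially all of them. In each round, each player looks for a red rectangle whose projection on his side contains his input and misses the projections of at least half of the listed rectangles. If one of them succeeds, he names it, and those blue rectangles are deleted. They do not contain the input.

If the list becomes empty, the input is in no blue rectangle. If neither player succeeds, it is in no red rectangle, since disjoint rectangles have disjoint projections on at least one side. There are at most $1+\log_2M$ rounds. ∎

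Let $\ell\ge1$, $n\ge2$ and $\Lambda=\{1,\dots,n\}^\ell$. An *instance* consists of a permutation $\pi$ of $\Lambda$, given to the first player, and sets $I,J\subset\Lambda$ with $|I|=|J|+1$, given to the second. It is *regular* if $J\subset\pi(I)$. In that case $j^*$ denotes the only element of $\pi(I)\setminus J$. The following is an adaptation of [14].

**LEMMA 4.** *A protocol that outputs the first coordinate $j_1^*$ on every regular instance has cost at least $cn^\ell$.*

PROOF: The cost is at least one, so we may assume $q=\lfloor(n^\ell-1)/2\rfloor\ge1$. Fix distinct points $o,a_1,b_1,\dots,a_q,b_q$ of $\Lambda$. Given $A,B$ as in Lemma 2, put
$$\pi_0=\prod_{s\in A}(a_s\ b_s),\qquad J_0=\{a_s:s\in B\},\qquad I_0=J_0\cup\{o\}.$$
Using shared randomness, the players choose independent uniform permutations $\varphi,\psi$ of $\Lambda$. They run the protocol on $(\psi\pi_0\varphi^{-1},\varphi(I_0),\psi(J_0))$, and accept if its output is $\psi(o)_1$.

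If $A\cap B=\emptyset$, the instance is regular with $j^*=\psi(o)$, so they accept.

Suppose $A\cap B=\{s\}$. Replacing $\varphi$ by $\varphi\circ(o\ a_s)$ and $\psi$ by $\psi\circ(o\ b_s)$ preserves the distribution and the instance, and interchanges $\psi(o)$ and $\psi(b_s)$. Hence the output equals $\psi(o)_1$ and $\psi(b_s)_1$ with the same probability $p$. These two numbers coincide with probability at most $1/n$. Thus $2p\le1+1/n$, and $p\le3/4$.

Four independent repetitions give error probability below $1/3$, and Lemma 2 applies. ∎

The next lemma shows that the two sides of (1), for the pair (3), locate the solutions of a variational inequality whose operator is split between the players. The lifting of graphs resembles the convex representation of monotone operators in [7]. We write $\Pi_\Omega$ for the nearest point projection onto $\Omega$.

**LEMMA 5.** *Let $\Omega\subset\mathbb R^m$ be nonempty, compact and convex, let $a,b:\Omega\to\mathbb R^m$ be $\frac16$-Lipschitz, and let $\lambda$ be a linear function on $\mathbb R^m$. Put*
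$$\begin{aligned}x(u)&=\big(u,\ a(u),\ \tfrac12|u|^2-\langle u,a(u)\rangle\big),\\ y(u)&=\big(u,\ b(u),\ \tfrac12|u|^2-\langle u,b(u)\rangle+\lambda(u)\big),\\ \Delta(w)&=\Pi_\Omega\big(w+a(w)+b(w)\big)-w.\end{aligned}$$
*Let $S=\operatorname{co}x(\Omega)$ and $T=\operatorname{co}y(\Omega)$. Then, with the polynomials (3) taken on all of $\mathbb R^d\times\mathbb R^d$,*
$$F(S,T)\ge\min_{w\in\Omega}\Big(\lambda(w)+\tfrac14|\Delta(w)|^2\Big),\qquad G(S,T)\le\max_{w\in\Omega}\Big(\lambda(w+\Delta(w))-\tfrac14|\Delta(w)|^2\Big).$$

PROOF: Write $y\in T$ as $\mathbb E\,y(\xi)$, where $\xi$ is a random point of $\Omega$ with finitely many values. Put $w=\mathbb E\xi$ and $s=(\mathbb E|\xi-w|^2)^{1/2}$. Substitution in (3) gives, for $u\in\Omega$,
$$f(x(u),y)=\lambda(w)+\tfrac12s^2-\tfrac12|u-w|^2+\langle u-w,a(u)\rangle+\mathbb E\langle u-\xi,b(\xi)\rangle.$$
Take $u=w+\Delta$, where $\Delta=\Delta(w)$. The sum of the last two terms is
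$$\langle\Delta,a(w)+b(w)\rangle+\langle\Delta,a(u)-a(w)\rangle+\langle\Delta,\mathbb Eb(\xi)-b(w)\rangle-\mathbb E\langle\xi-w,b(\xi)-b(w)\rangle.$$
The first summand is at least $|\Delta|^2$, by the variational characterisation of the projection. The other three together are at least $-\frac16(|\Delta|^2+|\Delta|s+s^2)\ge-\frac14(|\Delta|^2+s^2)$. Hence
$$f(x(w+\Delta),y)\ge\lambda(w)+\tfrac14|\Delta|^2,$$
which proves the first assertion.

For the second, note that $g(x,y)=-f(y,x)$. Apply the last estimate with $a,b$ interchanged and with $\lambda=0$. If $x\in S$ has first component $w$, this gives
$$g(x,y(w+\Delta))\le\lambda(w+\Delta)-\tfrac14|\Delta|^2.\qquad∎$$

We now encode instances by vector fields. Put $H=n\sqrt\ell$ and
$$Z=[0,6]\times\{\zeta\in\mathbb R^\ell\times\mathbb R^\ell:|\zeta|\le H+3\},$$
$$K=\{\kappa_0\in\mathbb R^{2\ell+1}:|\kappa_0|\le3\}\times\{\kappa_1\in\mathbb R^\ell:|\kappa_1|\le H\}.$$
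Points of $Z$ are written $z=(t,\zeta)$, with $\zeta=(\zeta',\zeta'')$.

**LEMMA 6.** *One can attach to each $\pi$ a map $\Phi:Z\to K$, and to each $(I,J)$ a map $\Psi:Z\times K\to\mathbb R^{2\ell+1}$, so that, with $V(z)=\Psi(z,\Phi(z))$:*

(a) *$\Phi$ and $\Psi$ are $CH^2$-Lipschitz, $|\Psi|\le CH$, and each $\Psi(z,\cdot)$ is $C$-Lipschitz;*

(b) *$z+\delta V(z)\in Z$ for $z\in Z$ and $0\le\delta\le1/3$;*

(c) *if the instance is regular and $|V(t,\zeta)|<1/50$, then $|\zeta-(0,j^*)|\le1/5$.*

PROOF: We first define $V$. Write $[s]=\min\{1,\max\{0,s\}\}$, and put
$$e=(-1,0)\in\mathbb R\times\mathbb R^{2\ell},\qquad\rho(\zeta)=[1-5|\zeta|],\qquad\sigma(\zeta)=\rho(\zeta)\,(2,-\zeta).$$
For $i\in\Lambda$ and $0\le t\le6$, define a moving centre and a weight by
$$p_i(t)=\big((1-[t-3])\,i,\ [t-3]\,\pi(i)\big),\qquad w_i(t)=(1-[t-4])1_I(i)+[t-4]1_J(\pi(i)).$$
With $\iota$ the first unit vector of $\mathbb R^{2\ell}$, put
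$$W(t,\zeta)=\sum_{i\in\Lambda}w_i(t)\,\sigma(\zeta-p_i(t)),\qquad U(t,\zeta)=\sum_{j\in J}\sigma\big(\zeta-(0,j)+2\operatorname{dist}(t,[2,5])\,\iota\big).$$
Fix a bijection $\tau:J\cup\{0\}\to I$ depending only on $(I,J)$. On the half-space $\zeta'_1\ge-1$ define
$$V(t,\zeta)-e=\begin{cases}\sigma(\zeta)+U(t,\zeta),&1\le t\le2,\\ \sum_{j\in J\cup\{0\}}\sigma\big(\zeta-((t-2)\tau(j),(3-t)j)\big),&2\le t\le3,\\ W(t,\zeta),&3\le t\le5,\\ U(t,\zeta),&5\le t\le6.\end{cases}$$
For $\zeta'_1\le-1$ and $1\le t\le6$, put $V(t,\zeta)=e+U(t,\bar\zeta)$, where $\bar\zeta$ is the reflection of $\zeta$ in the hyperplane $\zeta'_1=-1$. Finally, for $0\le t\le1$ and all $\zeta$, put
$$V(t,\zeta)=(2\vartheta-1,-\vartheta\zeta),\qquad\vartheta=1-t+t\rho(\zeta).$$

These definitions agree at $t=1,2,3,5$; at $t=1$ this uses that $U(1,\zeta)=0$ for $\zeta'_1\ge-1$. They also agree on the hyperplane, where both give $e+U$.

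At each time, the centres in each line of the definition are at mutual distance at least $1/2$. For the second and third lines this follows from the injectivity of $\tau$ and $\pi$. So the summands have disjoint supports. The centres move with speed at most $2H$. Consequently $V$ and $W$ are $CH$-Lipschitz and bounded by $CH$.

Next we divide $V$ between the players. Define $\Phi=(\Phi_0,\Phi_1)$ by
$$\Phi_0(z)=\sum_{i\in\Lambda}\sigma(\zeta-p_i(t)),\qquad\Phi_1(z)=\sum_{i\in\Lambda}\big[5-20|\zeta-p_i(t)|\big]\,i.$$
This map depends only on $\pi$, takes values in $K$, and is $CH^2$-Lipschitz. Moreover $\Phi_1(z)=i$ whenever $|\zeta-p_i(t)|\le1/5$.

For $A\subset\Lambda$ let $\chi_A=[2-5\operatorname{dist}(\cdot,A)]$, with $\chi_\emptyset=0$. Put
$$\omega(z,\kappa_1)=(1-[t-4])\chi_I(\kappa_1)+[t-4]\chi_J(\zeta'').$$
Then $W(z)=\omega(z,\Phi_1(z))\,\Phi_0(z)$ on $Z$.

The difference $V-W$ does not depend on $\pi$. For $3\le t\le5$ this is clear from the definition, because $W$ vanishes where $\zeta'_1\le-1$. For other $t$, the map $V$ does not involve $\pi$, while $W$ equals $\sum_{i\in I}\sigma(\zeta-(i,0))$ or $\sum_{j\in J}\sigma(\zeta-(0,j))$. Therefore
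$$\Psi(z,\kappa)=(V-W)(z)+\omega(z,\kappa_1)\,\kappa_0$$
depends only on $(I,J)$. It satisfies $\Psi(z,\Phi(z))=V(z)$, and (a) holds.

To prove (b), observe that the first component of $V$ lies in $[-1,1]$. It is at least $1-2t$ for $t\le1$, and equals $-1$ for $t\ge5.6$. So the first component of $z+\delta V(z)$ stays in $[0,6]$. For $t\le1$, the second component of $V$ is $-\vartheta\zeta$ with $0\le\vartheta\le1$. For $t\ge1$, it has norm at most $1/5$ and vanishes unless $|\zeta|\le H+11/5$. This proves (b).

For a regular instance, all weights $w_i$ are identically $0$ or identically $1$, except the one with $\pi(i)=j^*$. That weight is fractional only for $4<t<5$, when its centre is $(0,j^*)$. Hence, if $|\zeta-(0,j^*)|>1/5$, then either $V=e$, or $V=(2\vartheta-1,-\vartheta\xi)$ for some $\xi$ and some $\vartheta\ge\rho(\xi)$. In the latter case $|V|<1/50$ would give $0.49<\vartheta<0.51$ and $|\xi|<1/24$. But then $\vartheta\ge\rho(\xi)>19/24$, a contradiction. This proves (c). ∎

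We can now prove the central estimate.

**THEOREM 7.** *There is an absolute constant $c_1\in(0,1)$ with the following property. If $\ell\ge1$, $n\ge2$, $d\ge10\ell+5$ and $0<\varepsilon\le c_1(n\sqrt\ell)^{-7}$, then the pair (3) satisfies $D(\varepsilon)\ge c_1n^\ell$.*

PROOF: Setting unused coordinates equal to zero, we may assume $m=5\ell+2$. Let $\Omega=Z\times K\subset\mathbb R^m$. Given an instance, put
$$a(z,\kappa)=\delta\,(0,\ \Phi(z)-\kappa),\qquad b(z,\kappa)=\delta\,(\Psi(z,\kappa),\ 0).$$
By Lemma 6(a), we can choose $\delta=cH^{-2}\le1/3$ so that both maps are $\frac16$-Lipschitz. The map $\Delta$ of Lemma 5 has components
$$\Delta_z=\Pi_Z(z+\delta\Psi(z,\kappa))-z,\qquad\Delta_\kappa=\delta(\Phi(z)-\kappa).$$
Since $\Pi_Z$ is nonexpansive, Lemma 6(a) and (b) give
$$|\Delta_z-\delta V(z)|\le\delta\,|\Psi(z,\kappa)-\Psi(z,\Phi(z))|\le C|\Delta_\kappa|.$$
Thus $\delta|V(z)|\le C|\Delta(z,\kappa)|$.

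For $w=(t,\zeta,\kappa)\in\Omega$ write $w_*=\zeta''_1$. By Lemma 6(c), there is $\eta=cH^{-2}\le1/20$ such that, for every regular instance,
$$|\Delta(w)|<\eta\quad\Longrightarrow\quad|w_*-j_1^*|\le1/5.\tag{4}$$
Also $|w_*-j_1^*|\le2H+3\le4H$ throughout $\Omega$.

Apply Lemma 5 with $\lambda(w)=\gamma w_*$, where $\gamma=\eta^2/(16H)$. The set $S$ depends only on $\pi$, and $T$ only on $(I,J)$. Suppose that the instance is regular. If $|\Delta(w)|\ge\eta$, then $\frac14|\Delta(w)|^2\ge4H\gamma$, and so
$$\lambda(w+\Delta(w))-\tfrac14|\Delta(w)|^2\ \le\ \gamma j_1^*\ \le\ \lambda(w)+\tfrac14|\Delta(w)|^2.$$
If $|\Delta(w)|<\eta$, then by (4) both $\lambda(w)$ and $\lambda(w+\Delta(w))$ are within $\gamma/4$ of $\gamma j_1^*$. Lemma 5 therefore gives
$$F(S,T)\ge\gamma\big(j_1^*-\tfrac14\big),\qquad G(S,T)\le\gamma\big(j_1^*+\tfrac14\big).\tag{5}$$

The linear map $(u,v,h)\mapsto(\theta u,\theta v,\theta^2h)$, applied to both variables, multiplies $f$ and $g$ by $\theta^2$. For $\theta=c/H$ it carries $S$ and $T$ into the unit ball, for every instance. The number $\theta^2\gamma$ does not depend on the instance and is at least $cH^{-7}$.

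If $\varepsilon<\theta^2\gamma/4$, the players can run a protocol of cost $D(\varepsilon)$ on the rescaled sets, divide its output by $\theta^2\gamma$, and round to the nearest integer. By (5), they obtain $j_1^*$ on every regular instance. Lemma 4 completes the proof. ∎

The next theorem relates models to protocols, in both directions, for every Lipschitz Fan pair on $X\times Y$.

**THEOREM 8.** *Let $(f,g)$ be a Fan pair on $X\times Y$, with both functions $L$-Lipschitz and bounded in absolute value by $L\ge1$. Let $0<\varepsilon<1/2$.*

(i) *There is an $\varepsilon$-model of size at most $2^{D(\varepsilon)}$ in which $k$ has a saddle point on every $P_S\times Q_T$.*

(ii) *If there is an $\varepsilon$-model of finite size $N$, then $D(2\varepsilon)\le C\log^2(2N)\log(L/\varepsilon)$.*

(iii) *If there is an $\varepsilon$-model of order $r$, then $D(4L\varepsilon)\le C\big(rd\log(1/\varepsilon)\big)^2\log(L/\varepsilon)$.*

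PROOF: (i) Let $P=Q$ be the set of leaves of an optimal protocol. Let $P_S$ consist of the leaves whose paths agree, at all nodes of the first player, with his choices on input $S$. Define $Q_T$ similarly.

Choose $R$ larger than the absolute values of all labels, and let $k(p,p)$ be the label of $p$. For $p\ne q$, put $k(p,q)=R$ if the two paths separate at a node of the first player, and $k(p,q)=-R$ otherwise.

Let $p_0$ be the leaf reached on input $(S,T)$. Any other leaf of $Q_T$ separates from $p_0$ at a node of the first player, and any other leaf of $P_S$ does so at a node of the second. So $(p_0,p_0)$ is a saddle point whose value is the output. This gives (2).

(ii) For a real number $\lambda$, consider the red and blue rectangles
$$\{(S,T):p\in P_S,\ \inf_{Q_T}k(p,\cdot)>\lambda\}\quad(p\in P),$$
$$\{(S,T):q\in Q_T,\ \sup_{P_S}k(\cdot,q)<\lambda\}\quad(q\in Q).$$
Each red one is disjoint from each blue one. By (2), with $\varepsilon'=\varepsilon$, we have
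$$\begin{aligned}&F(S,T)\le\lambda+\varepsilon'&&\text{if $(S,T)$ is in no red rectangle},\\ &G(S,T)\ge\lambda-\varepsilon'&&\text{if $(S,T)$ is in no blue rectangle}.\end{aligned}\tag{6}$$

Start with $\lambda_-=-L$ and $\lambda_+=L$, and bisect, using Lemma 3 at each midpoint. By (6), the players can maintain $F\le\lambda_++\varepsilon'$ and $G\ge\lambda_--\varepsilon'$. After at most $C\log(L/\varepsilon)$ steps, $\lambda_+-\lambda_-\le\varepsilon$. Then $\lambda_-\in[F-\varepsilon'-\varepsilon,\ G+\varepsilon']$, which proves (ii).

(iii) Fix an $\varepsilon$-net $E$ of the ball with $|E|\le(3/\varepsilon)^d$. Let $S^+$ and $T^+$ be the closed $2\varepsilon$-neighbourhoods of $S$ and $T$ in the ball. For $A\subset E$ with $|A|\le r$, let $\hat A$ be the closed $\varepsilon$-neighbourhood of $A$ in the ball.

The red rectangle indexed by $A$ consists of the pairs $(S,T)$ for which
$$\hat A\subset S^+,\quad\text{and some $p$ with $\operatorname{supp}p\subset\hat A$ satisfies }\inf_{Q_{T^+}}k(p,\cdot)>\lambda.$$
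The blue rectangle indexed by $A$ consists of those for which
$$\hat A\subset T^+,\quad\text{and some $q$ with $\operatorname{supp}q\subset\hat A$ satisfies }\sup_{P_{S^+}}k(\cdot,q)<\lambda.$$
A common point of a red and a blue rectangle would give $p\in P_{S^+}$ and $q\in Q_{T^+}$ with $\lambda<k(p,q)<\lambda$. So they are disjoint.

Put $\varepsilon'=(2L+1)\varepsilon$, and suppose $F(S,T)>\lambda+\varepsilon'$. Then $F(S,T^+)>\lambda+\varepsilon$. By (2), some $p$ with $\operatorname{supp}p\subset S$ has $\inf_{Q_{T^+}}k(p,\cdot)>\lambda$. Choosing a net point within $\varepsilon$ of each point of $\operatorname{supp}p$, we obtain $A$ with $\operatorname{supp}p\subset\hat A\subset S^+$. So $(S,T)$ is in a red rectangle.

The argument for $G$ is symmetric, and (6) holds. There are at most $(|E|+1)^r$ rectangles of each colour, so the same bisection proves (iii). ∎

**THEOREM 9.** *Let $r(\varepsilon)$ and $N(\varepsilon)$ be the least order and the least size of an $\varepsilon$-model of the pair (3). There is an absolute constant $c>0$ such that, for odd $d\ge15$ and $0<\varepsilon\le cd^{-7}$,*
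$$\varepsilon^{-cd}\le r(\varepsilon)\le\varepsilon^{-2d},\qquad\varepsilon^{-cd}\le\log_2N(\varepsilon)\le\varepsilon^{-2d}.$$

PROOF: Theorem 8 applies with $L=10$. Take
$$\ell=\lfloor(d-5)/10\rfloor\ge d/23,\qquad n=\big\lfloor(c_1/(40\varepsilon))^{1/7}\,\ell^{-1/2}\big\rfloor.$$
We have $\ell^{1/2}\le(c/\varepsilon)^{1/14}$. So, if $c$ is small enough, $n\ge c_1^{-1}\varepsilon^{-1/14}\ge2$. Theorem 7 gives
$$D(2\varepsilon)\ge D(40\varepsilon)\ge c_1n^\ell\ge\varepsilon^{-d/322}.$$
With $s=d\log(1/\varepsilon)$, parts (ii) and (iii) of Theorem 8 yield
$$e^{s/322}\le Cs\log^2(2N(\varepsilon)),\qquad e^{s/322}\le Cs^3r(\varepsilon)^2.$$
When $c$ is small, $s$ is large, and both lower bounds follow.

For the upper bound on the order, let $P=Q$ consist of the nonempty subsets of the ball with at most $(3L/\varepsilon)^d$ points, each being its own support. Put $k(p,q)=F(\operatorname{co}p,\operatorname{co}q)$. The sets $S$ and $T$ contain $(\varepsilon/L)$-nets $p_0\in P_S$ and $q_0\in Q_T$. The function $F$ increases with $S$ and decreases with $T$. Hence, for all $p\in P_S$ and $q\in Q_T$,
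$$k(p_0,q)\ge F(S,T)-\varepsilon,\qquad k(p,q_0)\le F(S,T)+\varepsilon\le G(S,T)+\varepsilon.$$
Thus $r(\varepsilon)\le(3L/\varepsilon)^d\le\varepsilon^{-2d}$.

For the upper bound on the size, fix an $\varepsilon/(2L)$-net of the ball with at most $(6L/\varepsilon)^d$ points. The first player names the set $S'$ of net points within $\varepsilon/(2L)$ of $S$. The second announces $\min_T\max_{S'}f$ with accuracy $\varepsilon/2$. This gives $D(\varepsilon)\le\varepsilon^{-2d}$, and Theorem 8(i) applies. ∎

We arrive at the result announced in the introduction.

**THEOREM 10.** *Let $d\ge15$ be odd. Then the Fan pair (3) has:*

(a) *no exact model of finite order;*

(b) *no exact model in which $P,Q$ are bounded subsets of Euclidean spaces and $k$ is Hölder continuous;*

(c) *if $d\ge295$, no exact model in which $P,Q$ consist of Borel probability measures on compact subsets $P_0,Q_0$ of Euclidean spaces and $k(\mu,\nu)=\iint k_0\,d\mu\,d\nu$, with $k_0$ Hölder continuous.*

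*In (b) and (c), the dimensions and the assignments $S\mapsto P_S$ and $T\mapsto Q_T$ are arbitrary. By (a), no function $k$ with $f\le k\le g$ satisfies the minimax equality on every $S\times T$.*

PROOF: An exact model is an $\varepsilon$-model for every $\varepsilon>0$. So (a) follows from Theorem 9.

In case (b), round the points of $P$ and $Q$ to finite nets so that $k$ changes by at most $\varepsilon$. The images of the sets $P_S$ and $Q_T$ give an $\varepsilon$-model whose size is polynomial in $1/\varepsilon$. This contradicts Theorem 9.

In case (c), round $P_0$ and $Q_0$ in the same way, by Borel maps, to nets with at most $N=\varepsilon^{-O(1)}$ points, and push the measures forward. Then sample, as in [2]. By Hoeffding's inequality, each measure on a net can be replaced by the empirical measure of $q=O(\varepsilon^{-2}\log(2N))$ net points, changing its payoff against every point of the other net by at most $\varepsilon$.

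Doing this on both sides gives a $3\varepsilon$-model of size at most $N^q$. By Theorem 8(ii),
$$D(6\varepsilon)=O\big(\varepsilon^{-4}\log^5(1/\varepsilon)\big).$$
On the other hand, Theorem 7 with $\ell=29$ gives $D(6\varepsilon)\ge c\varepsilon^{-29/7}$ for small $\varepsilon$. Since $29/7>4$, this is a contradiction. ∎

**REMARK 2.** Some restriction on the models is necessary. For any continuous Fan pair, let $P$ be the family of nonempty closed convex subsets of $X$, and put
$$P_S=\{p:p\subset S\},\qquad Q=Y,\qquad Q_T=T,\qquad k(p,y)=\max_{x\in p}f(x,y).$$
This game has value $F(S,T)$, so it is an exact model, although the second inequality in (2) is then Fan's inequality itself. For the pair (3), $k$ is Lipschitz in the Hausdorff metric, so finite dimension cannot be omitted from (b). Identifying $P$ with $[0,1]$ by a bijection shows that regularity of $k$ cannot be omitted either.

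When $X$ is an interval, this model has order two. We have not determined the least dimension in which a Lipschitz Fan pair can fail to have an exact model of finite order. It lies between $2$ and $15$.
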